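\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\bB}{\mathbf{B}}\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}\newcommand{\tD}{\tilde{\mathbf{D}}}
\newcommand{\bO}{\boldsymbol{\Omega}}\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cE}{\mathcal{E}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cL}{\mathcal{L}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}\newcommand{\EE}{\mathbb{E}}\newcommand{\op}{\mathsf{Q}}
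\newcommand{\tp}{^{\mathsf{T}}}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\qedbox}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{The Secrecy Capacity of the Multi-antenna Gaussian Wiretap Channel
under Maximal Leakage and $\alpha$-Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Shamai found the secrecy capacity of the multi-antenna Gaussian wiretap
channel under a covariance constraint, with leakage measured by mutual
information. This note finds the capacity when the leakage of a uniform message
is measured by Sibson's information of any order $\alpha\in(1,\infty]$. The case
$\alpha=\infty$ is maximal leakage. For arbitrary known channel matrices the
capacity is the value of an explicit convex program, and it tends to the
Liu--Shamai capacity as $\alpha\downarrow1$. We also allow the eavesdropper to
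choose her channel matrix from a compact set at every channel use, as a function
of her past observations. If the Gram matrices of that set form a convex set, the
capacity is the same as against the worst fixed and known matrix. The converse
combines channel enhancement with a change of measure. The Lagrange multipliers
of the resulting bound specify a layered code that attains it.
\end{abstract}

\section{Introduction}

A transmitter with $t$ antennas is heard by a legitimate receiver and by an
eavesdropper through the real Gaussian channel
\begin{equation}
\begin{array}{lll}
\by_r[m] & = & \bH_r\,\bx[m]+\bw_r[m] \\
\by_e[m] & = & \bH_e[m]\,\bx[m]+\bw_e[m],
\end{array}
\qquad m=1,\dots,n.
\label{eq:channel}
\end{equation}
The noise vectors are standard Gaussian, independent over time and independent of
the input. The matrix $\bH_r\in\mathbb{R}^{n_r\times t}$ is fixed and known. A
stochastic encoder maps a message $W$, uniform on $M$ values, to a codeword that
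obeys
\begin{equation}
\frac1n\sum_{m=1}^n\bx[m]\bx[m]\tp\preceq\bS
\label{eq:constraint}
\end{equation}
for a given $\bS\succ0$. A sequence of codes is \emph{reliable} if the average
error probability of the legitimate receiver tends to zero. Logarithms are
natural.

In the classical problem $\bH_e[m]=\bH_e$ is fixed and known as well, and secrecy
is measured by $I(W;Y_e^n)$. Khisti and Wornell \cite{KW} and Oggier and Hassibi
\cite{OH} solved it under a total power constraint. Liu and Shamai
\cite[Theorem~2]{LS} adapted the channel enhancement of Weingarten et al.\
\cite{WSS} to show that the secrecy capacity under \eqref{eq:constraint} is
\begin{equation}
C_1(\bH_e)=\max_{0\preceq\bK\preceq\bS}\frac12\log
\frac{\det(\bI+\bH_r\bK\bH_r\tp)}{\det(\bI+\bH_e\bK\bH_e\tp)}
=\frac12\sum_{j:\,\phi_j>1}\log\phi_j .
\label{eq:LS}
\end{equation}
The second form is from \cite{BLPS,LLPS}. In it, the $\phi_j$ are the eigenvalues
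of $(\bS^{-1}+\bH_r\tp\bH_r)(\bS^{-1}+\bH_e\tp\bH_e)^{-1}$.

This theorem leaves two things uncontrolled. First, even when $I(W;Y_e^n)\to0$,
the eavesdropper may guess $W$ with a probability exponentially larger than $1/M$.
To exclude this one uses Sibson's information of order $\alpha\in(1,\infty]$,
\begin{equation}
I_\alpha(W;Y_e^n)=\frac1\rho\log\int\Big(\frac1M\sum_{w}p(y^n|w)^\alpha\Big)^{1/\alpha}dy^n,
\qquad \rho:=1-\frac1\alpha ,
\label{eq:sibson}
\end{equation}
where the integrand is $\max_wp(y^n|w)$ if $\alpha=\infty$. It is at least
$I(W;Y_e^n)$, and for a uniform message it is the $\alpha$-leakage of Liao et al.\
\cite{LKSC}. The quantity $I_\infty$ is the maximal leakage of Issa et al.\
\cite{IWK}. The eavesdropper's best guess of $W$ is correct with probability
$e^{I_\infty}/M$. Under any prior, her chance of guessing any function of $W$ is
at most $e^{I_\infty}$ times that of a blind guess.

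Second, an eavesdropper with a reconfigurable array need not keep her channel
fixed. We give her a nonempty compact set $\cH\subset\mathbb{R}^{n_e\times t}$.
Knowing the code, she chooses a measurable \emph{strategy}
\[
\bH_e[m]=\pi_m(\by_e[1],\dots,\by_e[m-1])\in\cH .
\]
The legitimate parties know only $\cH$. The classical model is $\cH=\{\bH_e\}$.
The leakage of a code is $\cL_\alpha=\sup_\pi I_\alpha(W;Y_e^n)$. The
\emph{secrecy capacity of order $\alpha$} is the supremum of the rates
$\lim\frac1n\log M$ of reliable codes with $\cL_\alpha\to0$.

On the first point, the closest earlier work is that of Merhav \cite{Merhav}. He
computed the exponent of the eavesdropper's probability of correct decoding for
Wyner's random ensemble on finite alphabets, and outlined the scalar Gaussian
case. This is an analysis of one ensemble, not a converse for all codes. Without
binning, the corresponding exponent is due to Arimoto \cite{Arimoto} and to Dueck
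and K\"orner \cite{DK}, and to Oohama \cite{Oohama} for the scalar Gaussian
channel. Yu and Tan \cite{YT} studied finite alphabets under a different
criterion, the R\'enyi divergence from a prescribed product output distribution,
which also enforces stealth. R\'enyi and Sibson measures of secrecy have recently
been used by Pathegama and Barg \cite{PB} as well. We know of no published
determination of the capacity of the nondegraded multi-antenna channel under
\eqref{eq:sibson}.

On the second point, Liang et al.\ \cite{LKPS} treated an unknown but static
eavesdropper under degradedness assumptions. Schaefer and Loyka \cite{SL} removed
degradedness when the possible Gram matrices $\bH\tp\bH$ have a maximum element.
He and Yener \cite{HY} let the channel vary arbitrarily, but independently of the
signals, and found the secure degrees of freedom. Adaptive eavesdroppers have been
studied in network coding, for example by Cai and Hayashi \cite{CH}.

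In this note we determine the secrecy capacity of every order
$\alpha\in(1,\infty]$, and the least leakage rate above it. For a fixed and known
eavesdropper there is no assumption on $\bH_r$ or $\bH_e$. For a larger set $\cH$
we need the convexity condition (C) of Sec.~2.1, and we make no capacity claim
without it. Formula \eqref{eq:LS} is the limit $\alpha\downarrow1$ for
$\cH=\{\bH_e\}$. If $\bH_e$ has full column rank and $C_1(\bH_e)>0$, the capacity
of every order $\alpha>1$ is strictly smaller than \eqref{eq:LS}.

Our converse joins the enhancement of \cite{LS} to the change of measure used for
correct-decoding exponents. Most of the work is in the direct part. It borrows
layering with successive decoding, used for secrecy by Khina et al.\ \cite{KKK}
(see also the product codebooks of \cite{KL}), and the hashing of a channel code,
as in Hayashi \cite{Hayashi}. It has two further ingredients. Each layer is
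analyzed in its own $\ell^p$ norm, with exponents read off from the multipliers of
the converse. A splitting argument then shows that one codebook works against all
strategies at once.

\section{Capacity Characterization via Enhancement and Layered Coding}
\subsection{Capacity characterization}

We assume the following throughout.

\medskip\noindent\textbf{Condition (C):} There is a compact convex set $\cE$ of
positive semidefinite matrices such that every $\bE\in\cE$ satisfies
$\bE\preceq\bH\tp\bH$ for some $\bH\in\cH$, and every $\bH\in\cH$ satisfies
$\bH\tp\bH\preceq\bE$ for some $\bE\in\cE$.
\medskip

For a known eavesdropper, take $\cE=\{\bH_e\tp\bH_e\}$. The condition also holds
whenever $\{\bH\tp\bH:\bH\in\cH\}$ is convex or has a maximum element. One example
is the Frobenius ball around any nominal matrix $\hat\bH$ when $n_e\ge t$. Indeed,
by the polar decomposition, the minimum of $\|\bH-\hat\bH\|_F^2$ subject to
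$\bH\tp\bH=\bE$ is then
$\Tr\bE+\|\hat\bH\|_F^2-2\Tr(\hat\bH\bE\hat\bH\tp)^{1/2}$, which is convex in $\bE$.

We describe a Gaussian receiver by its error covariance in estimating an
$\cN(0,\bS)$ input. For the legitimate receiver, and for an eavesdropper with Gram
matrix $\bE$, these are
\[
\bB=(\bS^{-1}+\bH_r\tp\bH_r)^{-1},\qquad \bD_{\bE}=(\bS^{-1}+\bE)^{-1}.
\]
The capacity without secrecy is $C_r=\frac12\log(\det\bS/\det\bB)$. For
$0\prec\bD\preceq\bS$ and $\bE\succeq0$, let
\begin{equation}
\Psi(\bD,\bE)=\frac12\Big[\log\frac{\det\bS}{\det\bD}+\Tr(\bE\bD)
-\Tr g\big(\bE^{1/2}(\bS-\bD)\bE^{1/2}\big)\Big],
\label{eq:Psi}
\end{equation}
where
\[
g(v)=2\arsinh\frac{\sqrt v}{2}+\frac{\sqrt{v^2+4v}-v}{2}.
\]
The function $g$ is increasing and concave, and $g(v)\sim2\sqrt v$ as
$v\downarrow0$. The capacity will be shown to equal
\begin{equation}
C_\alpha=\min_{\bE\in\cE}\;
\min_{\substack{0\prec\tD\preceq\bD\preceq\bS\\ \tD\preceq\bB}}
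\Big[\frac12\log\frac{\det\bD}{\det\tD}+\frac1\rho\Psi(\bD,\bE)\Big].
\label{eq:capacity}
\end{equation}
The inner minimization is a convex program, because $\rho\le1$ and $g$ is concave.

An invertible change of input coordinates $\bx\mapsto\bT\bx$ multiplies channel
matrices on the right by $\bT^{-1}$. It acts on covariance matrices by
$\bT(\cdot)\bT\tp$ and on Gram matrices by $\bT^{-\mathsf T}(\cdot)\bT^{-1}$. It
leaves \eqref{eq:Psi} and \eqref{eq:capacity} unchanged, since the argument of $g$
has the same eigenvalues as $\bE(\bS-\bD)$.

The next lemma, proved in Appendix~A, interprets $\Psi$. It is the cost, in
relative entropy, of making a channel with Gram matrix $\bE$ behave like one with
error covariance $\bD$.

\medskip\noindent\textbf{Lemma 1:} The function $\Psi$ is continuous,
$\Psi(\bD_{\bE},\bE)=0$, and
\begin{equation}
\Psi(\bD,\bE)\ge\KL\big(\cN(0,\bD)\,\|\,\cN(0,\bD_{\bE})\big)\ge0 .
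\label{eq:PsiKL}
\end{equation}
If $\bE\succ0$ and $\bD\prec\bS$, the following also hold.
\begin{enumerate}
\item[(a)] There is a channel $\bx\mapsto\cN(\bH'\bx,\bK')$ with $t$ outputs and
$\bK'\succ0$ such that $(\bH')\tp(\bK')^{-1}\bH'=\bD^{-1}-\bS^{-1}$ and
\begin{equation}
2\Psi=\Tr\big[(\bH'-\bE^{1/2})\bS(\bH'-\bE^{1/2})\tp\big]+\Tr\bK'-\log\det\bK'-t .
\label{eq:tilt}
\end{equation}
\item[(b)] $\Psi$ is smooth near $(\bD,\bE)$, and there is $\bO\succ0$ such that
\begin{gather}
2\Psi=\Tr[(\bO+\bE)\bD]-\log\det[(\bO+\bE)\bD]-\Tr(\bO\bS)+\log\det(\bO\bS),
\label{eq:PsiOmega}\\
2\nabla_{\bD}\Psi=\bO+\bE-\bD^{-1},\qquad
2\nabla_{\bE}\Psi=\bD-(\bO+\bE)^{-1}.
\label{eq:grad}
\end{gather}
\end{enumerate}

Since $\Psi\ge0$ and $\rho\le1$, the objective in \eqref{eq:capacity} is at least
\[
\tfrac12\log(\det\bS/\det\tD)-\tfrac12\Tr g(\bE^{1/2}\bS\bE^{1/2}).
\]
Its sublevel sets are therefore compact when $\bE$ ranges over a compact set. In
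particular, the minimum is attained.

We begin with the converse, which holds at every block length.

\medskip\noindent\textbf{Theorem 1:} Assume (C) and let $\alpha\in(1,\infty]$.
Every code with $M$ messages, error probability $\epsilon$ and
$\frac1n\sum_m\EE[\bx[m]\bx[m]\tp]\preceq\bS$ satisfies
\begin{equation}
\cL_\alpha\ge(1-\epsilon)\log M-\log2-nC_\alpha .
\label{eq:converse}
\end{equation}

The eavesdropper in the proof uses one fixed matrix. The variable $\bD$ describes
a fictitious eavesdropper. The variable $\tD$ describes a legitimate receiver that
has been enhanced to dominate her.

\medskip\emph{Proof of Theorem 1:} Let $(\bE,\bD,\tD)$ attain \eqref{eq:capacity}.
A linear Gaussian channel can simulate any other whose Gram matrix is smaller. By
(C), an eavesdropper with a suitable fixed matrix can thus produce the output
$Z^n$ of the channel $\bx\mapsto\cN(\bE^{1/2}\bx,\bI)$. Data processing gives
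$\cL_\alpha\ge I_\alpha(W;Z^n)$.

For $0<\eta<1$, put $\bD_\eta=(1-\eta)\bD$ and $\tD_\eta=(1-\eta)\tD$. Let
$\bar Z^n$ be the output of the channel that Lemma~1(a) assigns to
$(\bD_\eta,\bE+\eta\bI)$. Let $2\Psi_\eta$ be the right side of \eqref{eq:tilt},
evaluated with this channel's $\bH',\bK'$ and with the original $\bE$. The formula
for the relative entropy of two Gaussians and the covariance constraint give
\[
\KL(P_{W\bar Z^n}\|P_{WZ^n})\le n\Psi_\eta .
\]
By \eqref{eq:tilt} and the continuity of $\Psi$, the matrix $\bH'$ stays bounded
as $\eta\downarrow0$. Hence $\Psi_\eta\to\Psi(\bD,\bE)$.

We now use a known variational bound on $I_\alpha$ (see \cite{EGI}). Write
$\bar P(w|z^n)$ for the posterior of $W$ given $\bar Z^n$, and $p(z^n|w)$ for the
conditional density of $Z^n$. The Donsker--Varadhan inequality, followed by
H\"older's inequality with exponents $\alpha$ and $1/\rho$, gives
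\begin{equation}
\rho I(W;\bar Z^n)-n\Psi_\eta
\le\log\int\frac1M\sum_wp(z^n|w)\big(M\bar P(w|z^n)\big)^\rho dz^n
\le\rho I_\alpha(W;Z^n).
\label{eq:DV}
\end{equation}

Next we enhance. Let $\bG=(\tD_\eta^{-1}-\bD_\eta^{-1})^{1/2}$, and let
$\tilde Y^n$ be the output of $\bx\mapsto\cN(\bG\bx,\bI)$ with independent noise.
The pair $(\bar Z,\tilde Y)$ has Gram matrix
$\tD_\eta^{-1}-\bS^{-1}\succeq\bH_r\tp\bH_r$. Therefore
\[
I(W;Y_r^n)\le I(W;\bar Z^n,\tilde Y^n)\le I(W;\bar Z^n)+I(X^n;\tilde Y^n|\bar Z^n).
\]
Estimate $\bx[m]$ from $\bar Z[m]$ by the linear estimator that is optimal for an
$\cN(0,\bS)$ input. The time average of the second moment matrix of the error is
at most $\bD_\eta$. The Gaussian bound on entropy and the concavity of $\log\det$
then yield
\[
I(X^n;\tilde Y^n|\bar Z^n)\le\frac n2\log\det(\bI+\bG\bD_\eta\bG)
=\frac n2\log\frac{\det\bD}{\det\tD}.
\]
Combine these two bounds with \eqref{eq:DV} and with Fano's inequality
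$I(W;Y_r^n)\ge(1-\epsilon)\log M-\log2$. Letting $\eta\downarrow0$ gives
\eqref{eq:converse}. \qedbox

Our main result is that this bound is tight, although the eavesdropper may adapt.

\medskip\noindent\textbf{Theorem 2:} Assume (C) and let $\alpha\in(1,\infty]$. The
secrecy capacity of order $\alpha$ of the channel \eqref{eq:channel} under
\eqref{eq:constraint} is $C_\alpha$. Moreover, for $0\le R<C_r$, the infimum of
$\limsup\cL_\alpha/n$ over reliable codes of rate $R$ is $\max\{R-C_\alpha,0\}$.
\medskip

The proof uses a coding lemma, for which we need some notation. Write
$\bS=\bL\bL\tp$, where $\bL$ is lower triangular with diagonal entries
$\sqrt{s_k}$. The input will be $\bx=\bL\bv$, where $v_1,\dots,v_t$ are
independent with a common law $\mu$. Let $q_{\bH}(\by|\bv)$ be the density of
$\cN(\bH\bL\bv,\bI)$. Fix finite exponents
\[
1\le p_1\le\dots\le p_t\le\alpha .
\]
For a function $f(\bv)\ge0$, define the mixed norms $[f]_t=f$ and
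\[
[f]_{k-1}(v_1,\dots,v_{k-1})=\Big(\int[f]_k(v_1,\dots,v_k)^{p_k}\,d\mu(v_k)\Big)^{1/p_k}.
\]
Finally, fix a weight $\psi(\bv)>0$. It plays the role of Gallager's weight for
input constraints \cite[Ch.~7]{Gallager}. Put
\begin{equation}
\gamma_k(v_1,\dots,v_k)=\sup_{\bH\in\cH}\int[\psi\,q_{\bH}(\by|\cdot)]_k\,d\by,
\qquad
J=\max_{0\le k\le t}\EE\log\gamma_k-\EE\log\psi .
\label{eq:J}
\end{equation}
The term with index $k$ accounts for an eavesdropper who has decoded $k$ layers
and chooses $\bH$ knowing their symbols. Since $\gamma_t=\psi$, we have $J\ge0$.

\medskip\noindent\textbf{Lemma 2:} Let $\mu$ have finite support, mean zero and
variance less than one. For each $k$, let $R_k=0$ or
$0<R_k<I(V_k;Y_r|V_1,\dots,V_{k-1})$. Put
\begin{equation}
R^*=\frac1\rho\Big[\sum_{k=1}^t\Big(1-\frac1{p_k}\Big)R_k-J\Big]\le\sum_{k=1}^tR_k .
\label{eq:Rstar}
\end{equation}
For every $0\le R<\sum_kR_k$ there are reliable codes of rate $R$ that satisfy
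\eqref{eq:constraint} and
\begin{equation}
e^{\rho\cL_\alpha}\le1+o(1)+e^{n\rho(R-R^*)+o(n)}.
\label{eq:leak}
\end{equation}

Lemma~2 is proved in Appendix~B.

\medskip\emph{Proof of Theorem 2:} Both converse statements follow from Theorem~1.
By Lemma~2, it remains to choose the parameters so that $R^*\ge C_\alpha-\delta$
and $\sum_kR_k\ge C_r-\delta$, for any given $\delta>0$.

\emph{Step 1: the layers and their exponents.} For $\eta>0$, let $C_\alpha^\eta$
be the value of \eqref{eq:capacity} with $\cE+\eta\bI$ in place of $\cE$.
Continuity and the compactness of the sublevel sets give
$\liminf_{\eta\downarrow0}C_\alpha^\eta\ge C_\alpha$. Fix $\eta$, and let
$(\bE,\bD,\tD)$ attain $C_\alpha^\eta$. Note that $\bE\succ0$.

We first show that $\bD\prec\bS$. Multiply $\bD$ and $\tD$ by $1-\varepsilon$,
which preserves feasibility. Every eigenvalue of the argument of $g$ grows by at
least a constant times $\varepsilon$. If one eigenvalue were zero, $\Tr g$ would
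grow by at least a constant times $\sqrt\varepsilon$. The other terms change by
$O(\varepsilon)$, so this would contradict optimality.

Near the minimizer, then, the only constraints on $(\bD,\tD)$ are
$\bB-\tD\succeq0$ and $\bD-\tD\succeq0$. Use these two differences as independent
variables. By \eqref{eq:grad}, twice the gradients of the objective with respect
to them are
\[
\bM_1=\tD^{-1}-\bM_2,\qquad \bM_2=\bD^{-1}+\rho^{-1}(\bO+\bE-\bD^{-1}).
\]
First-order optimality on the positive semidefinite cone gives
\begin{equation}
\bM_1\succeq0,\quad\bM_2\succeq0,\quad\bM_1(\bB-\tD)=0,\quad\bM_2(\bD-\tD)=0 .
\label{eq:kkt}
\end{equation}
Since $\cE$ is convex, optimality in $\bE$ gives
\begin{equation}
\Tr\big[(\bD-(\bO+\bE)^{-1})(\bE'-\bE)\big]\ge0
\qquad\text{for all }\bE'\in\cE+\eta\bI .
\label{eq:kktE}
\end{equation}
These relations and \eqref{eq:PsiOmega} are preserved by a change of input
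coordinates, if $\bO$, $\bM_1$, $\bM_2$ and the matrices $\bE'$ are transformed as
Gram matrices. Choose coordinates in which $\tD=\bI$. Then $\bM_1+\bM_2=\bI$, so
\eqref{eq:kkt} shows that $\bM_1$ commutes with $\bB$ and $\bD$. It also shows that
\[
(\bD-\bI)(\bB-\bI)=(\bD-\bI)(\bM_1+\bM_2)(\bB-\bI)=0 .
\]
Thus the three matrices commute. After an orthogonal change of coordinates,
\[
\bB=\diag(b_k),\quad\bD=\diag(d_k),\quad\bM_1=\bTh=\diag(\theta_k),\quad
0\le\theta_1\le\dots\le\theta_t\le1 .
\]
We keep these coordinates from now on. By \eqref{eq:kkt},
\begin{equation}
\theta_k\log b_k=0,\qquad\theta_k\log d_k=\log d_k ,
\label{eq:slack}
\end{equation}
and $\bM_2=\bM_2\bD^{-1}=(\bI-\bTh)\bD^{-1}$. The definition of $\bM_2$ becomes
\begin{equation}
\bO+\bE=(\bI-\rho\bTh)\bD^{-1}=\diag\Big(\frac1{p_kd_k}\Big),
\qquad p_k:=\frac1{1-\rho\theta_k}.
\label{eq:diag}
\end{equation}
The $p_k$ are finite because $\bO+\bE\succ0$. They are nondecreasing and lie in
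$[1,\alpha]$.

By \eqref{eq:diag}, $\bD-(\bO+\bE)^{-1}=-\rho\bTh(\bO+\bE)^{-1}$, and
$\bTh(\bO+\bE)^{-1}\succeq0$. By (C), each $\bH\tp\bH$ is dominated by some $\bE'$
in \eqref{eq:kktE}. Hence
\begin{equation}
\Tr\big[\bTh(\bO+\bE)^{-1}(\bH\tp\bH-\bE)\big]\le0\qquad\text{for all }\bH\in\cH .
\label{eq:worst}
\end{equation}

\emph{Step 2: the value of $R^*$ for Gaussian layers.} We evaluate \eqref{eq:J}
and \eqref{eq:Rstar} for $\mu=\cN(0,1)$, the exponents \eqref{eq:diag}, and
\[
\psi(\bv)=\exp\Big(-\frac12\bx\tp\bO\bx+\sum_k\frac{v_k^2}{2p_k}\Big),\qquad
R_k=I(V_k;Y_r|V_1,\dots,V_{k-1})=\frac12\log\frac{s_k}{b_k}.
\]
The last equality holds because $\bL$ is triangular and $\bB$ is diagonal.

For $\bF\succeq0$, let $\sigma_k(\bF)$ be the variance of the $k$th coordinate
given the earlier ones under $\cN(0,(\bO+\bF)^{-1})$. Fix $\bH$ and write
$\sigma_k=\sigma_k(\bH\tp\bH)$. Completing squares,
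\[
e^{-\bx\tp\bO\bx/2}\,q_{\bH}(\by|\bv)
=c_{\bH}(\by)\prod_ke^{-(x_k-\hat x_k)^2/(2\sigma_k)},
\]
where $\hat x_k$ is linear in $\by,x_1,\dots,x_{k-1}$. In the $k$th norm, the
factor $e^{v_k^2/(2p_k)}$ turns $d\mu(v_k)$ into $dx_k/\sqrt{2\pi s_k}$. So that
norm replaces the $k$th factor of the product by
$(\sigma_k/(p_ks_k))^{1/(2p_k)}$. Plain integration over $x_k$ would replace it by
$\sqrt{2\pi\sigma_k}$. Comparing the two operations and using
$\int q_{\bH}\,d\by=1$, we obtain
\begin{equation}
\int[\psi q_{\bH}(\by|\cdot)]_k\,d\by
=\prod_{j>k}\frac{(\sigma_j/(p_js_j))^{1/(2p_j)}}{\sqrt{2\pi\sigma_j}}
\;\times\;
e^{\sum_{j\le k}v_j^2/(2p_j)}\!\int e^{-\bx\tp\bO\bx/2}\,dx_{k+1}\cdots dx_t .
\label{eq:factor}
\end{equation}
The first factor depends only on $\bH$, and the second only on $v_1,\dots,v_k$.
Thus $\log\gamma_k$ is a quadratic polynomial, and the supremum over $\bH$
commutes with the expectation. Since all $p_j\ge1$, we have $\EE[f]_k\le[f]_0$ for
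every $f\ge0$. It follows that
\[
\EE\log\gamma_k\le\log\EE\gamma_k\le\log\gamma_0 .
\]
Hence $J=\log\gamma_0-\EE\log\psi$, where
\begin{align*}
2\log\gamma_0&=\max_{\bH\in\cH}\sum_k\Big[\frac1{p_k}\log\frac{\sigma_k}{p_ks_k}
-\log\sigma_k\Big]-\log\det\bO,\\
2\,\EE\log\psi&=\sum_k\frac1{p_k}-\Tr(\bO\bS).
\end{align*}
Using $1-1/p_k=\rho\theta_k$, $\prod_ks_k=\det\bS$ and $\theta_k\log b_k=0$, we get
\begin{equation}
2\rho R^*=\rho\min_{\bH\in\cH}\Phi(\bH\tp\bH)
+\sum_k\frac{1+\log p_k}{p_k}+\log\det(\bO\bS)-\Tr(\bO\bS),
\label{eq:RstarG}
\end{equation}
where $\Phi(\bF)=\sum_k\theta_k\log\sigma_k(\bF)$.

Let $(\cdot)_{[k]}$ denote the principal submatrix with indices $k,\dots,t$, and
set $\theta_0=0$. Since $\prod_{j\ge k}\sigma_j(\bF)=1/\det(\bO+\bF)_{[k]}$,
summation by parts gives
\[
\Phi(\bF)=-\sum_k(\theta_k-\theta_{k-1})\log\det(\bO+\bF)_{[k]} .
\]
So $\Phi$ is convex. As $\bO+\bE$ is diagonal, the gradient of $\Phi$ at $\bE$ is
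$-\bTh(\bO+\bE)^{-1}$. By \eqref{eq:worst}, \eqref{eq:diag} and \eqref{eq:slack},
every $\bH\in\cH$ satisfies
\[
\rho\Phi(\bH\tp\bH)\ge\rho\Phi(\bE)=\rho\sum_k\theta_k\log(p_kd_k)
=\rho\log\det\bD+\sum_k\Big(1-\frac1{p_k}\Big)\log p_k .
\]
Substitute this in \eqref{eq:RstarG}, and use \eqref{eq:PsiOmega} with
$(\bO+\bE)\bD=\diag(1/p_k)$:
\begin{align*}
2\rho R^*&\ge\rho\log\det\bD+\sum_k\Big(\frac1{p_k}+\log p_k\Big)
+\log\det(\bO\bS)-\Tr(\bO\bS)\\
&=\rho\log\det\bD+2\Psi(\bD,\bE)=2\rho C_\alpha^\eta .
\end{align*}
Also $\sum_kR_k=C_r$.

\emph{Step 3: a finite alphabet.} Keep $\psi$ and the $p_k$, and let $\gamma_k$,
$J$, $R_k$ denote the Gaussian values of Step~2. Condition $\cN(0,1)$ on
$[-\tau,\tau]$, an event of probability $\kappa_\tau$, and round toward zero to a
multiple of $\Delta$. The resulting law $\mu$ has finite support, mean zero and
variance less than one.

Conditioning multiplies each mixed norm by at most $\kappa_\tau^{-t}$. Rounding
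changes $\psi q_{\bH}(\by|\cdot)$ by at most $c_\tau\Delta e^{-\|\by\|^2/4}$,
uniformly over $\bH\in\cH$ and $\bv\in[-\tau,\tau]^t$. By the triangle inequality,
the functions $\gamma_k^\mu$ that \eqref{eq:J} assigns to $\mu$ satisfy
$\gamma_k^\mu\le\kappa_\tau^{-t}\gamma_k+c_\tau'\Delta$ on the support.

Let $\tau\to\infty$, and let $\Delta\to0$ fast enough that
$\gamma_k^\mu\le(1+o(1))\gamma_k$ uniformly on the support. The functions
$\log\gamma_k$ and $\log\psi$ are quadratic and the second moments converge, so
$\limsup J^\mu\le J$. The lower semicontinuity of mutual information gives
\[
\liminf I(V_k;Y_r|V_1,\dots,V_{k-1})=\liminf I(V_k;Y_r,V_1,\dots,V_{k-1})\ge R_k .
\]
For every $\varepsilon>0$, Lemma~2 therefore eventually applies with the rates
$\max\{R_k-\varepsilon,0\}$. Taking $\eta$ and $\varepsilon$ small, and then
$\tau$ large, gives the required parameters. \qedbox

We record some consequences.

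\medskip\noindent\textbf{Corollary:} Assume (C) and let $\alpha\in(1,\infty]$.
\begin{enumerate}
\item[(a)] The secrecy capacity under maximal leakage is
\[
C_\infty=\min_{\bE\in\cE}\;\min_{0\prec\bD\preceq\bB}\Psi(\bD,\bE).
\]
For reliable codes of rate $R<C_r$, the supremum of the exponents at which the
eavesdropper's probability of guessing $W$ can be made to decay is
$\min\{R,C_\infty\}$.
\item[(b)] As $\alpha\downarrow1$, $C_\alpha$ tends to $\min_{\bH\in\cH}C_1(\bH)$.
This is the secrecy capacity under the criterion $\sup_\pi I(W;Y_e^n)\to0$.
\item[(c)] If $\cH=\{\bH_e\}$, then
\[
\frac12\sum_{j:\,\phi_j>1}\Big(\log\phi_j-1+\frac1{\phi_j}\Big)
\le C_\infty\le C_\alpha\le C_1(\bH_e).
\]
In particular, $C_\infty>0$ if and only if $C_1(\bH_e)>0$. The last inequality is
strict if $\bH_e$ has full column rank and $C_1(\bH_e)>0$.
\item[(d)] Under the constraint $\frac1n\sum_m\|\bx[m]\|^2\le P$ with $P>0$, the
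secrecy capacity of order $\alpha$ is
$\sup\{C_\alpha(\bS):\bS\succ0,\ \Tr\bS\le P\}$.
\end{enumerate}

\emph{Proof:} (a) For $\rho=1$ the terms in $\log\det\bD$ cancel. The objective is
then nondecreasing in $\bD$, so we may take $\bD=\tD$. The exponent follows from
Theorem~2, because the guessing probability is $e^{\cL_\infty}/M$.

(b) Let $c(\bD)$ be the minimum over $\tD$ of the first term in
\eqref{eq:capacity}. Diagonalize $\bB$ and $\bD$ simultaneously and apply
Hadamard's inequality to $\tD$. This shows that $c(\bD)$ is half the sum of the
logarithms of those eigenvalues of $\bB^{-1}\bD$ that exceed one. So $c$ is
continuous and nondecreasing. By \eqref{eq:LS} and (C),
\[
\min_{\bE\in\cE}c(\bD_{\bE})=\min_{\bH\in\cH}C_1(\bH).
\]
The choice $\bD=\bD_{\bE}$ shows that $C_\alpha$ is at most this number. Hence the
minimizers have $\Psi=O(\rho)$ as $\rho\downarrow0$. By \eqref{eq:PsiKL} they
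satisfy $\bD-\bD_{\bE}\to0$, which proves the limit. The direct part of the
capacity statement follows from $I\le I_\alpha$, and its converse from
\eqref{eq:LS}.

(c) Take $\cE=\{\bE\}$ with $\bE=\bH_e\tp\bH_e$. If $\bD\preceq\bB$, the ordered
eigenvalues $u_j$ of $\bD_{\bE}^{-1}\bD$ are at most the correspondingly ordered
numbers $1/\phi_j$. By \eqref{eq:PsiKL}, $2\Psi\ge\sum_j(u_j-1-\log u_j)$. Together
with (a), this gives the first inequality. The second holds because $\Psi\ge0$,
and the third was shown in (b). For strictness, take
$\bD=(1-\varepsilon)\bD_{\bE}$. This lowers $c$ by at least $\varepsilon/2$ for
small $\varepsilon$. It costs only $O(\varepsilon^2)$, since $\Psi(\cdot,\bE)$ is
smooth and minimal at $\bD_{\bE}\prec\bS$.

(d) The direct part follows from Theorem~2. For the converse, apply Theorem~1 with
$\bS$ equal to the average second moment matrix of the code plus
$(\varepsilon P/t)\bI$. Then $\Tr\bS\le(1+\varepsilon)P$. Padding codewords with
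zeros shows, by Theorem~2, that
$C_\alpha(\bS)\le(1+\varepsilon)C_\alpha(\bS/(1+\varepsilon))$. Now let
$\varepsilon\downarrow0$. \qedbox

\subsection{Physical intuition}

Mutual information is governed by the typical behavior of the eavesdropper's
noise. Her chance of guessing the message is governed by the rare blocks in which
the noise favors her. With probability about $e^{-n\Psi(\bD,\bE)}$, her channel
behaves as one with error covariance $\bD$. Formula \eqref{eq:capacity} lets her
use any such channel, charges $\Psi/\rho$ for it, and adds the ordinary secrecy
capacity that remains. Under maximal leakage she pays enough to become as good as
the legitimate receiver in every direction. By part (c) of the Corollary, the loss
relative to \eqref{eq:LS} is at most half a nat for each $\phi_j>1$.

Parallel channels show why the code has layers. Let $\bS$, $\bH_r$ and $\bH_e$ be
diagonal and known, with power gains $a_j$ at the legitimate receiver and $e_j>0$
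at the eavesdropper. The program is convex and invariant under sign changes of the
coordinates, so it splits into scalar problems. Take $\alpha=\infty$. A subchannel
with $a_j>e_j$ contributes the correct-decoding exponent \cite{Oohama} of the
eavesdropper's subchannel at the rate $\frac12\log(1+a_js_j)$. At high power this
tends to
\[
\frac12\Big(\log\frac{a_j}{e_j}-1+\frac{e_j}{a_j}\Big),
\]
and the exponent $p_j$ tends to $a_j/e_j$. Against one random codebook spread over
all subchannels, the eavesdropper needs only enough luck in total, and she can
take it where it is cheapest. Against separate codebooks she must be lucky on each
subchannel. A general channel has no given subchannels. There the eigenvectors of
the multiplier $\bM_1$ take their place, and its eigenvalues fix the decoding
order.

An adaptive eavesdropper may decode the first layers before the block ends. She
then knows their future symbols and could aim her array accordingly. The
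factorization \eqref{eq:factor} says that her best matrix does not depend on those
symbols. The convexity of $\Phi$ and \eqref{eq:worst} then say that no available
matrix does better against the code than the minimizer of \eqref{eq:capacity}.

In \cite{LS} the optimal input is found first, and its multipliers define the
enhanced channel. Here the argument runs in the opposite direction. We first
optimize the enhanced channel together with the fictitious eavesdropper, and the
multipliers of that problem define the code.

\appendix
\section{Proof of Lemma 1}

Continuity is clear from \eqref{eq:Psi}. For $v>0$, let
$\omega(v)=(\sqrt{1+4/v}-1)/2$. If $\sqrt v=2\sinh\vartheta$, then
$\omega=1/(e^{2\vartheta}-1)$. This gives
\begin{equation}
\frac1\omega-\frac1{1+\omega}=v,\qquad
g(v)=\log\Big(1+\frac1\omega\Big)+v\omega,\qquad g'(v)=\omega .
\label{eq:omega}
\end{equation}
In particular, $g(u^2/(1+u))=\log(1+u)+u/(1+u)$ for $u\ge0$. In coordinates where
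$\bS=\bI$ and $\bE$ is diagonal, this identity says that $\Psi(\bD_{\bE},\bE)=0$.

Now let $\bE\succ0$ and $\bD\prec\bS$. Define
\[
\bO=\bE^{1/2}\,\omega\big(\bE^{1/2}(\bS-\bD)\bE^{1/2}\big)\,\bE^{1/2}\succ0,
\]
which is a smooth function of $(\bD,\bE)$. The first identity in \eqref{eq:omega}
gives
\begin{equation}
\bO^{-1}-(\bO+\bE)^{-1}=\bS-\bD .
\label{eq:Omega}
\end{equation}
By the second, the term $\Tr g$ in \eqref{eq:Psi} equals
$\log\det(\bO+\bE)-\log\det\bO+\Tr[\bO(\bS-\bD)]$. This proves
\eqref{eq:PsiOmega}. By \eqref{eq:Omega}, the right side of \eqref{eq:PsiOmega} is
stationary in $\bO$. We may therefore differentiate it with $\bO$ held fixed,
which gives \eqref{eq:grad}.

For (a), let $X\sim\cN(0,\bO^{-1})$, and let $Z$ be $\bE^{1/2}X$ plus independent
standard Gaussian noise. Then $X=\EE[X|Z]+N$, where $N\sim\cN(0,(\bO+\bE)^{-1})$
is independent of $Z$. Put $X'=\EE[X|Z]+N'$, with $N'\sim\cN(0,\bD)$ independent
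of $Z$. By \eqref{eq:Omega}, $X'\sim\cN(0,\bS)$. The law of $Z$ given $X'=\bx$ has
the form $\cN(\bH'\bx,\bK')$ with $\bK'\succ0$. Its error covariance is $\bD$, so
its Gram matrix is $\bD^{-1}-\bS^{-1}$.

Let $\Gamma$ be half the right side of \eqref{eq:tilt}. This is the relative
entropy of the new channel from $\bx\mapsto\cN(\bE^{1/2}\bx,\bI)$, averaged over
an $\cN(0,\bS)$ input. Expanding $\KL(P_{X'Z}\|P_{XZ})$ by the chain rule in both
orders gives
\[
\KL\big(\cN(0,\bD)\|\cN(0,(\bO+\bE)^{-1})\big)
=\KL\big(\cN(0,\bS)\|\cN(0,\bO^{-1})\big)+\Gamma .
\]
Comparison with \eqref{eq:PsiOmega} shows that $\Gamma=\Psi$.

Thus $\Psi$ is the relative entropy between the input--output laws of the two
channels when both have input $\cN(0,\bS)$. Given the output, the input is
Gaussian under both laws, with covariances $\bD$ and $\bD_{\bE}$. Apply the chain
rule, and discard the nonnegative terms due to the output laws and to the
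difference of the conditional means. This gives \eqref{eq:PsiKL}, which extends to
the whole domain by continuity. \qedbox

\section{Proof of Lemma 2}

Let $\cV$ be the support of $\mu^{\otimes t}$. All $o(n)$ terms below are uniform
in the nodes, times and observations involved.

\medskip\emph{The codebook.} Take a rooted tree of depth $t$ in which each node at
depth $k-1$ has $N_k=\lceil e^{nR_k}\rceil$ children. It has $N=\prod_kN_k$
leaves. Give every node except the root its own sequence of $n$ symbols, all drawn
independently from $\mu$. For a node $u$ at depth $k$, let
$\bv_u[m]\in\mathbb{R}^k$ list the $m$th symbols along the path to $u$. The
codeword of a leaf $\ell$ is $\bx[m]=\bL\bv_\ell[m]$.

Call a leaf \emph{typical} if, in every time interval, the number of occurrences
of each $\bv\in\cV$ is within $n^{2/3}$ of its mean. Let $\cG$ be the set of
typical leaves. Since $\mu$ has mean zero and variance less than one, their
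codewords satisfy \eqref{eq:constraint} for large $n$. By Hoeffding's and Markov's
inequalities, $|\cG|\ge N/2$ with probability tending to one.

By the choice of the $R_k$, successive typicality decoding recovers a uniformly
chosen leaf with an expected error probability that tends to zero. A layer with
$R_k=0$ needs no decoding. By Markov's inequality, the error probability of the
drawn codebook is $o(1)$ with probability tending to one.

\medskip\emph{Rounding the observations.} Let $\Lambda$ be the set of functions
from $\cV$ to $\{n^{-2},2n^{-2},\dots,1\}$. Then $|\Lambda|^n=e^{O(n\log n)}$. Put
$\bar q_{\bH}(\by)=\max_{\bv\in\cV}q_{\bH}(\by|\bv)$, whose integral is at most
$|\cV|$. Round $q_{\bH}(\by|\cdot)/\bar q_{\bH}(\by)$ upward to
$\lambda_{\bH,\by}\in\Lambda$, so that
\[
q_{\bH}(\by|\cdot)\le\bar q_{\bH}(\by)\lambda_{\bH,\by}
\le q_{\bH}(\by|\cdot)+n^{-2}\bar q_{\bH}(\by).
\]
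Let $\nu_{\bH}(\lambda)$ be the integral of $\bar q_{\bH}$ over
$\{\by:\lambda_{\bH,\by}=\lambda\}$. The triangle inequality and the bound
$\gamma_k\ge\min_{\cV}\psi>0$ give, uniformly in $\bH$,
\begin{equation}
\sum_\lambda\nu_{\bH}(\lambda)\lambda(\bv)\le1+O(n^{-2}),\qquad
\sum_\lambda\nu_{\bH}(\lambda)[\psi\lambda]_k\le(1+O(n^{-2}))\gamma_k .
\label{eq:round}
\end{equation}
For $i\le j$ and a function $f\ge0$ of $\lambda^j=(\lambda_1,\dots,\lambda_j)$,
define a function of $\lambda^i$ by
\[
\op_{i,j}f=\sup_{\bH_{i+1}\in\cH}\sum_{\lambda_{i+1}}\nu_{\bH_{i+1}}(\lambda_{i+1})
\cdots\sup_{\bH_j\in\cH}\sum_{\lambda_j}\nu_{\bH_j}(\lambda_j)\,f(\lambda^j).
\]
This operator is monotone and subadditive. Nonnegative functions of $\lambda^i$
factor out of it, and $\op_{i,n}=\op_{i,j}\op_{j,n}$. For any strategy, put
$\lambda_m=\lambda_{\bH_e[m],\by[m]}$. Integrating from the last observation to
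the first gives
\begin{equation}
\int f(\lambda^n)\prod_{m=1}^n\bar q_{\bH_e[m]}(\by[m])\,dy^n\le\op_{0,n}f .
\label{eq:strategy}
\end{equation}

Let $a=(a_\ell)_{\ell\in\cG}$, where $a_\ell=\prod_m\lambda_m(\bv_\ell[m])$. We
will show that, with probability tending to one over the codebook,
\begin{equation}
\op_{0,n}\|a\|_\alpha\le e^{nJ+o(n)}\prod_kN_k^{1/p_k}.
\label{eq:norm}
\end{equation}
There are too many strategies for a union bound. Instead, we use concentration for
the children of a node that carry little weight, and we separate each child from
the others once it becomes heavy.

\medskip\emph{Light children.} For every leaf $\ell$, typical or not, and every
node $u$ at depth $k<t$, define
\[
U_\ell(j)=\prod_{m\le j}(\psi\lambda_m)(\bv_\ell[m]),\qquad
U_u(j)=\Big(\sum_{c\text{ child of }u}U_c(j)^{p_{k+1}}\Big)^{1/p_{k+1}}.
\]
At the root, $U_{\rm root}(0)=\prod_kN_k^{1/p_k}$. For $u$ at depth $k\le t$, let
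$\beta_u(m)=[\psi\lambda_m]_k(\bv_u[m])$.

Fix $\lambda^n$ and $j<n$. Write $\EE_u$ for the expectation given $\bv_u[j+1]$
and all code symbols up to time $j$. If $c$ is a child of a node $u$ at depth $k$,
then
\begin{equation}
\EE_u\,U_c(j+1)^{p_{k+1}}\le\big(\beta_u(j+1)U_c(j)\big)^{p_{k+1}},\qquad
U_c(j+1)\le c_0\,\beta_u(j+1)U_c(j).
\label{eq:step}
\end{equation}
Here $c_0=\mu_{\min}^{-t}$, and $\mu_{\min}$ is the smallest atom of $\mu$. The
second bound holds because $[f]_k$ is at least $\mu_{\min}^t$ times the maximum of
$f$ over the last $t-k$ coordinates.

The first bound is proved by induction upward from the leaves. It follows by
averaging
\[
\EE_c\,U_c(j+1)^{p_{k+1}}\le\big(\beta_c(j+1)U_c(j)\big)^{p_{k+1}}
\]
over the symbol of $c$ at time $j+1$. If $c$ is a leaf, this display is an
equality. Otherwise, summing \eqref{eq:step} over the children of $c$ gives the
display with the exponent $p_{k+2}$. Jensen's inequality lowers the exponent to
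$p_{k+1}\le p_{k+2}$.

Now fix a node $u$ at depth $k<t$ and a starting time $i$, and write $p=p_{k+1}$.
For $i\le j\le n$, put
\[
\bar U(j)=(1+1/n)^{j-i}\,U_u(i)\prod_{i<m\le j}\beta_u(m).
\]
Let $\cA_i$ be the set of all children of $u$, and let
\[
\cA_{j+1}=\{c\in\cA_j:U_c(j)\le n^{-4}\bar U(j)\}.
\]
The set $\cA_{j+1}$ depends only on $\lambda^j$ and on the code symbols up to time
$j$. We claim that, with probability tending to one,
\begin{equation}
\sum_{c\in\cA_j}U_c(j)^p\le\bar U(j)^p
\qquad\text{for all }u,\ \text{all }i\le j\le n\ \text{and all }\lambda^n .
\label{eq:light}
\end{equation}
Equality holds at $j=i$. Suppose the inequality holds at $j$, and condition as in
$\EE_u$. The variables
\[
\Big(\frac{U_c(j+1)}{\beta_u(j+1)\bar U(j)}\Big)^p,\qquad c\in\cA_{j+1},
\]
are independent, because they depend on disjoint subtrees. By \eqref{eq:step},
they lie in $[0,c_0^pn^{-4}]$ and their means sum to at most one. By Chernoff's
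bound, their sum exceeds $1+1/n$ with probability at most $\exp(-n^2/(3c_0^p))$.
Otherwise the inequality holds at $j+1$. There are $e^{O(n\log n)}$ choices of
$(u,i,j,\lambda^n)$, so the claim follows from the union bound.

Fix a codebook that satisfies \eqref{eq:light}, has $|\cG|\ge N/2$, and has error
probability $o(1)$.

\medskip\emph{Heavy children.} Let $A_u$ be the $\ell^\alpha$ norm of the numbers
$U_\ell(n)$ over the typical leaves in the subtree of $u$. Since all
$p_k\le\alpha$, we have $A_u\le U_u(n)$. Put $J'=\max_k\EE\log\gamma_k$. We prove,
by induction upward from the leaves, that
\begin{equation}
\op_{i,n}A_u\le e^{(n-i)J'+o(n)}U_u(i)\qquad\text{for all }u,\ i,\ \lambda^i .
\label{eq:ind}
\end{equation}
We may assume that the subtree of $u$ contains a typical leaf, since otherwise
$A_u=0$. If $u$ has depth $k$, then \eqref{eq:round} and typicality give
\begin{equation}
\op_{i,j}\prod_{i<m\le j}\beta_u(m)\le(1+o(1))\prod_{i<m\le j}\gamma_k(\bv_u[m])
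\le e^{(j-i)J'+o(n)}.
\label{eq:growth}
\end{equation}
For a leaf, this proves \eqref{eq:ind}. For any other node, \eqref{eq:light} shows
that the children in $\cA_n$ together have $\ell^\alpha$ norm at most $\bar U(n)$.
The triangle inequality then gives
\[
A_u\le\bar U(n)+\sum_{j=i}^{n-1}\ \sum_{c\in\cA_j\setminus\cA_{j+1}}A_c .
\]
The set $\cA_j\setminus\cA_{j+1}$ is determined by $\lambda^j$. By
\eqref{eq:light}, it has at most $n^{4p}$ members, and each satisfies
$U_c(j)\le\bar U(j)$. The induction hypothesis therefore gives
\[
\op_{j,n}\sum_{c\in\cA_j\setminus\cA_{j+1}}A_c\le n^{4p}e^{(n-j)J'+o(n)}\bar U(j).
\]
By \eqref{eq:growth}, $\op_{i,j}\bar U(j)\le e^{(j-i)J'+o(n)}U_u(i)$. Adding the at
most $n+1$ terms proves \eqref{eq:ind}. The error terms remain $o(n)$ because the
depth $t$ is fixed.

For a typical leaf, $a_\ell=U_\ell(n)e^{-n\EE\log\psi+o(n)}$. So \eqref{eq:ind} at
the root, with $i=0$, gives \eqref{eq:norm}.

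\medskip\emph{Binning.} Let $M=\lceil e^{nR}\rceil$. Place the leaves of $\cG$
independently and uniformly in bins $\cG_1,\dots,\cG_M$. Since $|\cG|/M$ grows
exponentially, every bin has at least $(1-1/n)|\cG|/M$ members with probability
tending to one. For a fixed set $F\subseteq\cG$, Chernoff's bound with parameter
$1/n$ shows that
\begin{equation}
|F\cap\cG_w|\le(1+1/n)|F|/M+n^3
\label{eq:bin}
\end{equation}
fails with probability at most $e^{-n^2}$. As $\lambda^n$ and $\xi\ge0$ vary,
there are only $e^{O(n\log n)}$ level sets $F_\xi=\{\ell:a_\ell>\xi\}$. We can
therefore fix bins of the stated sizes for which \eqref{eq:bin} holds for every
$w$ and every level set.

To send $w$, the encoder transmits a uniformly chosen leaf of $\cG_w$. No leaf has
probability above $4/N$, so the code is reliable.

Consider the amounts by which the numbers $|F_\xi\cap\cG_w|$ exceed
$(1+1/n)|F_\xi|/M$. Each is at most $n^3$, and their sum is at most $|F_\xi|$.
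Hence
\[
\big\|(|F_\xi\cap\cG_w|)_w\big\|_\alpha
\le(1+1/n)M^{-\rho}|F_\xi|+n^3\|1_{F_\xi}\|_\alpha .
\]
The norm $\|1_{F_\xi}\|_\alpha$ is at most $\min\{N,\|a\|_\alpha/\xi\}$, and it
vanishes for $\xi\ge\|a\|_\alpha$. Integrating over $\xi$ and using Minkowski's
inequality, we get
\[
\Big\|\Big(\sum_{\ell\in\cG_w}a_\ell\Big)_w\Big\|_\alpha
\le(1+1/n)M^{-\rho}\|a\|_1+n^3(1+\log N)\|a\|_\alpha .
\]
Under any strategy,
\[
p(y^n|w)\le\frac{M}{(1-1/n)|\cG|}\sum_{\ell\in\cG_w}a_\ell\;
\prod_m\bar q_{\bH_e[m]}(\by[m]).
\]
Inserting these two bounds in \eqref{eq:sibson} and using \eqref{eq:strategy}, we
obtain
\[
e^{\rho\cL_\alpha}\le\frac{n+1}{n-1}\cdot\frac{\op_{0,n}\|a\|_1}{|\cG|}
+e^{o(n)}\frac{M^\rho}{N}\,\op_{0,n}\|a\|_\alpha .
\]
By subadditivity and \eqref{eq:round},
$\op_{0,n}\|a\|_1\le(1+O(n^{-2}))^n|\cG|$. So the first term is at most $1+o(1)$.
By \eqref{eq:norm} and \eqref{eq:Rstar}, the second is at most
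$e^{n\rho(R-R^*)+o(n)}$. This proves \eqref{eq:leak}. \qedbox

\end{document}
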